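# Equilibria and Tangential Spectra Do Not Depend on the Choice of Strict Control Barrier Function: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** One safe set is described by many control barrier functions (CBFs), and each of them defines its own optimization-based controller. Chen, Mestres, Cortés and Dall'Anese proved that the closed-loop equilibria do not depend on this choice. For smooth safety filters, they also proved that all eigenvalues but one at an undesirable equilibrium are unchanged, provided that the Hessians of the CBFs satisfy an equivalence relation. We give a short, self-contained proof of these results for controllers defined by a strongly convex, strictly feasible program with continuous data and one CBF constraint. The proof computes no Jacobian and uses no Hessian or Lagrange multiplier. The eigenvalue statement needs no equivalence relation. It holds for any such controller, provided that the closed loops are differentiable at the equilibrium and the class-$\mathcal K$ functions are differentiable at zero. A separate argument shows that asymptotic stability of an undesirable equilibrium is independent of the CBF even without these differentiability conditions.

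*Key words:* Control barrier functions, safety filters, undesirable equilibria, invariant manifolds.

## 1 Introduction

A common way to keep a control-affine system in a safe set $\mathcal S$ is to add the constraint $\dot h\ge-\alpha(h)$ to the program that defines its controller. Here $h$ is a control barrier function (CBF) of $\mathcal S$ and $\alpha$ is an extended class-$\mathcal K_\infty$ function [1]. The constraint can create equilibria that the original closed loop did not have, and some of them attract trajectories. It is natural to ask whether another pair $(h,\alpha)$ could remove these equilibria or make them unstable. This paper gives a short proof of the known negative answer.

### Literature Review

Undesirable equilibria of CBF-based quadratic programs are studied in [15, 17]. In [15], the eigenvalue $-\alpha'(0)$ is obtained by multiplying an explicit Jacobian by $\nabla h^\top$. For safety filters, [5] shows that changing $\alpha$ moves only this eigenvalue.

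The results reproved here are due to Chen, Mestres, Cortés and Dall'Anese [4]. Their analysis of equilibria uses the Karush–Kuhn–Tucker (KKT) conditions. Their main stability result [4, Proposition 5.2] compares the spectra produced by two CBFs. Its proof computes both Jacobians, subtracts them using an assumed relation between the Hessians, and expands the difference in an adapted basis. The result is used, under the same relation, in [12]. We know of no other proof of this comparison.

Several later works separate normal from tangential motion for a fixed CBF. The paper [14] does so through an explicit Jacobian with several constraints, and [6] through zero dynamics and a block-triangular linearization. For linear systems with affine constraints, [13] describes the eigenstructure of the active mode. In that setting, [11] reads the eigenvalue $-\alpha$ directly from the equation $\dot h=-\alpha h$, as we do below.

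### Statement of Contributions

The proof rests on two known facts:

1. All the closed-loop vector fields agree on $\partial\mathcal S$ [4, Proposition 4.4].
2. Near an undesirable equilibrium, each of them satisfies $\dot h=-\alpha(h)$.

Our observation is that differentiating these two identities already gives the spectral comparison. The first fixes the Jacobian on the tangent space of $\partial\mathcal S$, and the second fixes the remaining eigenvalue. Throughout, the controller solves a strongly convex, strictly feasible program with continuous data and one CBF constraint.

- We prove the results of [4] on equilibria and boundary dynamics from convexity, without KKT conditions (Theorem 4.2).
- We prove the spectral comparison for any such controller, when the closed loops are differentiable at the equilibrium and the functions $\alpha$ are differentiable at zero (Theorem 5.1). This gives [4, Proposition 5.2] without its Hessian hypothesis (Corollary 5.2).
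- As a complement, we show that asymptotic stability of an undesirable equilibrium is independent of $(h,\alpha)$ without these differentiability conditions (Proposition 6.2). The new proof of the results of [4] does not use this part.

## 2 Preliminaries

### 2.1 Notation and Convex Programs

We write $\operatorname{int}\mathcal S$ and $\partial\mathcal S$ for the interior and boundary of $\mathcal S$, and $B_r(x)$ for the closed ball of radius $r$ about $x$. A function $\alpha:\mathbb R\to\mathbb R$ is of extended class $\mathcal K_\infty$ if it is a continuous increasing bijection with $\alpha(0)=0$. A program satisfies *Slater's condition* if some point satisfies all of its constraints strictly.

The following fact is standard, and [4] takes it from [9]. We include a proof for completeness.

**Lemma 2.1 (Continuity of Minimizers):** *Let $a,b_1,\dots,b_q$ be continuous functions of $(x,z)\in\mathbb R^n\times\mathbb R^p$, with $a$ strongly convex in $z$ and each $b_j$ convex in $z$. Consider minimizing $a(x,\cdot)$ subject to $b_j(x,\cdot)\le0$ for all $j$. The set of $x$ at which Slater's condition holds is open, and the unique minimizer $z(x)$ is continuous on it.*

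**Proof.** Openness follows from continuity. Fix $x$ in this set, and let $\Sigma$ be the sphere of radius $\varepsilon$ about $z(x)$. The feasible points of $\Sigma$ form a compact set, and each costs more than $z(x)$. Moving $z(x)$ slightly toward a Slater point therefore gives a strictly feasible $\hat z$ inside $\Sigma$ such that
$$\max\{a(x,z)-a(x,\hat z),\ b_1(x,z),\dots,b_q(x,z)\}>0\qquad\text{for all } z\in\Sigma .$$
This inequality and the feasibility of $\hat z$ persist for $x'$ near $x$. If $z(x')$ were not inside $\Sigma$, the segment from $\hat z$ to $z(x')$ would meet $\Sigma$. By convexity, the meeting point would be feasible and cost no more than $\hat z$, contradicting the inequality. $\square$

### 2.2 Control Barrier Functions

Let $f:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^{n\times m}$ be continuous. We fix a safe set $\mathcal S\subset\mathbb R^n$ for the system
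$$\dot x=f(x)+g(x)u. \tag{1}$$

**Definition 1 (Strict CBF Pair):** A *strict CBF pair* $(h,\alpha)$ consists of a $C^1$ function $h$ with $\mathcal S=\{h\ge0\}$ and an extended class-$\mathcal K_\infty$ function $\alpha$, such that for each $x\in\mathcal S$ some $u$ satisfies
$$\nabla h(x)^\top(f(x)+g(x)u)+\alpha(h(x))>0.$$

The next lemma restates [4, Lemmas 2.1 and 2.2]; see also [2].

**Lemma 2.2 (Common Half-Space at the Boundary):** *For a strict CBF pair, $\partial\mathcal S=\{h=0\}$, and $\nabla h\neq0$ on this set. For $x\in\partial\mathcal S$, the half-space and the hyperplane*
$$W_x=\{w:\nabla h(x)^\top w\ge0\},\qquad T_x=\{w:\nabla h(x)^\top w=0\}$$
*are the same for all strict CBF pairs.*

**Proof.** If $h(x)\ne0$, then $x\notin\partial\mathcal S$ by continuity. If $h(x)=0$, strictness forces $\nabla h(x)\ne0$. Then $h$ takes negative values arbitrarily close to $x$, so $x\in\partial\mathcal S$.

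Take two pairs and $x\in\partial\mathcal S$. If $\nabla h_1(x)^\top w>0$, then $x+tw\in\mathcal S$ for small $t>0$. Thus $h_2(x+tw)\ge0=h_2(x)$, which gives $\nabla h_2(x)^\top w\ge0$. Taking closures and exchanging the indices shows that the half-spaces coincide. So do their boundaries $T_x$. $\square$

## 3 Problem Statement

We use the class of controllers of [4]. The *unfiltered* controller $v(x)$ is the $u$-component of the solution of
$$\min_{u,\delta}\ \ell(x,u,\delta)\quad\text{s.t.}\quad \ell_j(x,u,\delta)\le0,\quad j=1,\dots,q, \tag{2}$$
where $\delta$ is an optional auxiliary vector and $q\ge0$. The *filtered* controller $v_{(h,\alpha)}(x)$ is obtained by adding to (2) the constraint
$$\nabla h(x)^\top(f(x)+g(x)u)+\alpha(h(x))\ge0. \tag{3}$$
This class includes safety filters and quadratic programs that combine a CBF with a control Lyapunov function.

**Assumption 1 (Continuity and Convexity):** *The functions $\ell$ and $\ell_j$ are continuous. For each $x$, $\ell$ is strongly convex and each $\ell_j$ is convex in $(u,\delta)$.*

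**Assumption 2 (Strict Feasibility):** *The program (2)–(3) satisfies Slater's condition at every point of $\mathcal S$.*

Assumption 1 is in force from now on. It is weaker than its counterpart in [4], which also asks for differentiability. We call a strict CBF pair *admissible* if it satisfies Assumption 2. For such a pair, Lemma 2.1 shows that the vector fields
$$F_0=f+gv,\qquad F=f+gv_{(h,\alpha)}$$
are defined and continuous on the open set $\Omega\supset\mathcal S$ where (2)–(3) is strictly feasible. When two pairs $(h_i,\alpha_i)$ are compared, we write $F_1$ and $F_2$ for their filtered fields.

An equilibrium $x_*\in\mathcal S$ of $F$ is *desirable* if $F_0(x_*)=0$, and *undesirable* otherwise. We want to know which features of these equilibria can change with $(h,\alpha)$.

## 4 Effect of the CBF on Dynamics and Equilibria

The continuous function
$$\eta(x)=\nabla h(x)^\top F_0(x)+\alpha(h(x))$$
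is the margin by which the unfiltered controller satisfies (3). Its sign determines what the constraint does.

**Lemma 4.1 (Action of the CBF Constraint):** *Let $(h,\alpha)$ be admissible. Then $v_{(h,\alpha)}=v$ wherever $\eta\ge0$, and*
$$\nabla h^\top F+\alpha(h)=\max\{\eta,0\}\qquad\text{on }\Omega. \tag{4}$$

**Proof.** If $\eta(x)\ge0$, the minimizer of (2) satisfies (3), so it also solves the filtered program. Suppose that $\eta(x)<0$. If (3) were slack at the filtered minimizer, that point would be a local minimizer of (2). By convexity it would be the global one, giving $\eta(x)>0$. Hence (3) holds with equality. $\square$

The following result contains [4, Propositions 4.1–4.4 and Corollary 4.5].

**Theorem 4.2 (Equilibria and Boundary Dynamics):** *Let $(h,\alpha)$ be admissible.*

*(i) If $v(x)$ or $v_{(h,\alpha)}(x)$ satisfies (3) strictly at $x\in\mathcal S$, then $v_{(h,\alpha)}=v$ near $x$.*

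*(ii) In $\operatorname{int}\mathcal S$, the fields $F$ and $F_0$ have the same equilibria, and they coincide near each of them.*

*(iii) Every equilibrium of $F_0$ in $\partial\mathcal S$ is an equilibrium of $F$.*

*(iv) Every undesirable equilibrium $x_*$ lies in $\partial\mathcal S$. In a neighborhood of $x_*$, we have $\eta<0$ and*
$$\nabla h(x)^\top F(x)=-\alpha(h(x)). \tag{5}$$

*(v) On $\partial\mathcal S$, the controller $v_{(h,\alpha)}$ is the same for all admissible pairs.*

*Consequently, all admissible pairs give the same desirable and undesirable equilibria, the same local dynamics at interior equilibria, and the same trajectories contained in $\partial\mathcal S$.*

**Proof.** (i) By (4), either hypothesis means that $\eta(x)>0$. Then $\eta>0$ near $x$, and Lemma 4.1 applies.

(ii) At an interior zero of either field, the left side of (3) for the corresponding controller equals $\alpha(h(x))>0$. Apply (i).

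(iii) At such a point $\eta=0$, so $F=F_0=0$.

(iv) Since $F(x_*)\ne F_0(x_*)$, Lemma 4.1 gives $\eta(x_*)<0$. Thus $\eta<0$ nearby, and (4) becomes (5). At $x_*$, equation (5) says that $\alpha(h(x_*))=0$, so $x_*\in\partial\mathcal S$.

(v) For $x\in\partial\mathcal S$, constraint (3) reads $f(x)+g(x)u\in W_x$. By Lemma 2.2, every admissible pair therefore defines the same program at $x$.

The last assertion follows from (ii) and (v), because $F_0$ does not involve $(h,\alpha)$. $\square$

## 5 Effect of the CBF on the Spectrum

### 5.1 General Controllers

The spectral comparison follows by differentiating parts (iv) and (v) of Theorem 4.2.

**Theorem 5.1 (Spectrum at an Undesirable Equilibrium):** *Let $x_*$ be an undesirable equilibrium for the admissible pairs $(h_1,\alpha_1)$ and $(h_2,\alpha_2)$. Suppose that each $\alpha_i$ is differentiable at $0$, and that each $F_i$ is differentiable at $x_*$ with Jacobian $J_i$. Then*
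$$\nabla h_i(x_*)^\top J_i=-\alpha_i'(0)\,\nabla h_i(x_*)^\top. \tag{6}$$
*Moreover, $J_1$ and $J_2$ restrict to the same linear map $A:T_{x_*}\to T_{x_*}$, and*
$$\det(sI-J_i)=\bigl(s+\alpha_i'(0)\bigr)\det(sI-A),\qquad i=1,2. \tag{7}$$

**Proof.** Since $F_i(x_*)=0$ and $\nabla h_i$ is continuous, the left side of (5) equals
$$\nabla h_i(x_*)^\top J_i(x-x_*)+o(\|x-x_*\|).$$
Differentiating (5) at $x_*$ therefore gives (6). In particular, $J_i$ maps $T_{x_*}$ into itself.

Let $w\in T_{x_*}$. By the implicit function theorem, there is a $C^1$ curve $\gamma$ in $\partial\mathcal S=\{h_1=0\}$ with $\gamma(0)=x_*$ and $\gamma'(0)=w$. Theorem 4.2(v) gives $F_1\circ\gamma=F_2\circ\gamma$. Differentiating at $0$, we get $J_1w=J_2w$.

Complete a basis of $T_{x_*}$ with one more vector $e$. By (6), $J_ie+\alpha_i'(0)e\in T_{x_*}$. In this basis,
$$J_i=\begin{bmatrix}A&*\\0&-\alpha_i'(0)\end{bmatrix},$$
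which proves (7). $\square$

We call the eigenvalues of $A$ the *tangential spectrum* at $x_*$.

### 5.2 Case of Safety Filters

Given a continuous nominal controller $k$ and a continuous symmetric positive definite weight $G$, set $\tilde f=f+gk$. The safety filter minimizes $u^\top G(x)u$ subject to (3), with $\tilde f$ in place of $f$. This is the case $q=0$ of Section 3. Here $F_0=\tilde f$, and every strict CBF pair is admissible.

Where $\eta<0$, feasibility forces $g^\top\nabla h\ne0$. The filter is then the least-norm solution of the single linear equation $\nabla h^\top gu=-\eta$. Writing $D=gG^{-1}g^\top$, we obtain
$$F=\tilde f+\lambda D\nabla h,\qquad \lambda=\frac{-\eta}{\nabla h^\top D\nabla h}>0. \tag{8}$$

It follows that the undesirable equilibria form the set considered in [4, 5],
$$\hat{\mathcal E}=\{x\in\partial\mathcal S:\ \tilde f(x)=-\mu D(x)\nabla h(x)\text{ for some }\mu>0\}.$$
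Indeed, they lie in $\hat{\mathcal E}$ by Theorem 4.2(iv) and (8). Conversely, $g^\top\nabla h\neq0$ at a point of $\hat{\mathcal E}$, since otherwise $\tilde f=0$ there and strictness fails. Hence $\eta=-\mu\nabla h^\top D\nabla h<0$, so $\lambda=\mu$ and $F=0\ne\tilde f$.

**Corollary 5.2 (Spectrum under a Safety Filter):** *Let $(h_1,\alpha_1)$ and $(h_2,\alpha_2)$ be any two strict CBF pairs. Suppose that $\tilde f,g,G,\alpha_1,\alpha_2$ are $C^1$ and that $h_1,h_2$ are $C^2$. At every $x_*\in\hat{\mathcal E}$, the closed-loop Jacobians exist and satisfy (6) and*
$$\frac{\det(sI-J_1)}{s+\alpha_1'(0)}=\frac{\det(sI-J_2)}{s+\alpha_2'(0)}.$$

**Proof.** Formula (8) holds near $x_*$ and shows that each $F_i$ is $C^1$ there. Apply Theorem 5.1. $\square$

This completes the proof of the independence results of [4]. The next two remarks account for the tools of the original proof that we did not need.

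**Remark 5.3 (Explicit Jacobian):** Under the hypotheses of Corollary 5.2, let
$$P=I-\frac{D\nabla h\nabla h^\top}{\nabla h^\top D\nabla h},$$
evaluated at $x_*$. Since $PD\nabla h=0$, multiplying the derivative of (8) by $P$ removes the term containing $\nabla\lambda$. Also, (6) gives $(I-P)J=-\alpha'(0)(I-P)$. Adding the two parts, we find
$$J=P\Bigl(\frac{\partial\tilde f}{\partial x}+\lambda\,\frac{\partial(D\nabla h)}{\partial x}\Bigr)-\alpha'(0)(I-P).$$
This is the formula of [4, Proposition 5.1] after the substitution $\tilde f=-\lambda D\nabla h$. Compare also [14, Lemma 1].

**Remark 5.4 (The Hessian Relation Always Holds):** In [4], two CBFs are called equivalent if at each $x\in\partial\mathcal S$ there are $\zeta>0$ and a vector $\tilde\zeta$ such that
$$\nabla h_2=\zeta\nabla h_1,\qquad M:=\nabla^2h_2-\zeta\nabla^2h_1=\nabla h_1\tilde\zeta^\top+\tilde\zeta\nabla h_1^\top.$$
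Any two $C^2$ strict CBFs of $\mathcal S$ are equivalent. This is the classical fact that the second fundamental form of a hypersurface does not depend on its defining function.

To check it, take $\zeta$ from Lemma 2.2. Differentiating $(h_2-\zeta h_1)\circ\gamma=0$ twice along $C^2$ curves $\gamma$ in $\partial\mathcal S$ through $x$ gives $w^\top Mw=0$ for all $w\in T_x$. With $\nu=\nabla h_1/\|\nabla h_1\|$, polarization gives $(I-\nu\nu^\top)M(I-\nu\nu^\top)=0$. Thus $M=\nu b^\top+b\nu^\top$, where $b=M\nu-\tfrac12(\nu^\top M\nu)\nu$.

## 6 Case of Degenerate or Nonsmooth Equilibria

The spectrum need not decide stability when it meets the imaginary axis, and the closed loop may have no Jacobian at all. The two identities used above still settle asymptotic stability. This is an instance of the reduction principle of Seibert and Florio [16]; see also [8]. We give a direct proof that allows nonunique solutions.

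Let $C$ be a closed set containing an equilibrium $x_*$. We say that $x_*$ is *asymptotically stable in $C$* if the solutions with values in $C$ have two properties:

- For each $\varepsilon>0$, those starting close enough to $x_*$ remain in $B_\varepsilon(x_*)$.
- Those defined on $[0,\infty)$ and starting in some fixed neighborhood of $x_*$ converge to $x_*$.

For $C=\mathbb R^n$ this is the usual notion. The following criterion goes back, for flows, to Zubov and to Ura and Kimura; see [3, 18].

**Lemma 6.1 (Criterion in Backward Time):** *Let $F$ be continuous near an equilibrium $x_*\in C$. Then $x_*$ is asymptotically stable in $C$ if and only if, for all small $r>0$, the only solution $y:(-\infty,0]\to C\cap B_r(x_*)$ is $y\equiv x_*$.*

**Proof.** Take $x_*=0$ and write $K=C\cap B_r(0)$. Solutions in $K$ share a Lipschitz constant. By the Arzelà–Ascoli theorem, sequences of them have locally uniformly convergent subsequences. The limits are solutions, as one sees from the integral form of the equation.

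Suppose that $0$ is asymptotically stable in $C$ and that $r$ is small. Let $y:(-\infty,0]\to K$ be a solution. A subsequence of the shifts $y(\cdot-j)$, $j\in\mathbb N$, converges to a solution on $[0,\infty)$ with values in $K$, and this solution tends to $0$. Hence $\liminf_{t\to-\infty}\|y(t)\|=0$, and stability forces $y\equiv0$.

Conversely, assume the criterion for some $r$. If stability fails, there are $\varepsilon\in(0,r]$ and solutions $y_j:[-t_j,0]\to K$ with $y_j(-t_j)\to0$ and $\|y_j(0)\|=\varepsilon$. Extend $y_j$ to earlier times by the constant $y_j(-t_j)$. The extension solves the equation up to an error of at most $\|F(y_j(-t_j))\|$, which tends to $0$. A subsequence therefore converges to a nonzero solution $(-\infty,0]\to K$, a contradiction.

Thus a solution $y:[0,\infty)\to C$ starting near $0$ stays in $K$. For any $t_j\to\infty$, a subsequence of $y(\cdot+t_j)$ converges on $(-\infty,0]$ to a solution in $K$, which must be zero. Hence $y(t)\to0$. $\square$

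**Proposition 6.2 (Asymptotic Stability is Decided on the Boundary):** *For an undesirable equilibrium $x_*$ of an admissible pair, asymptotic stability in $\mathbb R^n$, in $\mathcal S$ and in $\partial\mathcal S$ are equivalent. These properties hold either for all admissible pairs or for none.*

**Proof.** Take $r$ so small that (5) holds on $B_r(x_*)$, and let $y:(-\infty,0]\to B_r(x_*)$ be a solution. The function $\varphi=h\circ y$ is bounded and satisfies $\dot\varphi=-\alpha(\varphi)$, so $|\varphi|$ is nonincreasing. Suppose that $\varphi(t_0)\ne0$. For $t\le t_0$, the derivative $\dot\varphi$ then has constant sign and $|\dot\varphi|\ge|\alpha(\varphi(t_0))|>0$. This contradicts boundedness.

Thus $y$ lies in $\partial\mathcal S$, and the criterion of Lemma 6.1 is the same for the three sets. For $C=\partial\mathcal S$, it does not depend on the pair, by Theorem 4.2(v). $\square$

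## 7 Examples

**Example 7.1 (Circular Obstacle):** We revisit the simulation in [4, Section 6]. There $\dot x=u$ in the plane, $k(x)=(-x_1,-5x_2)$, $G=I$, and the obstacle is the open unit disc centered at $(2,0)$.

At the boundary point $(2+\cos\theta,\sin\theta)$, the filter projects $k$ orthogonally onto $W_x$. Wherever $k$ points into the obstacle, the motion is therefore
$$\dot\theta=\sin\theta\,(2-4\cos\theta).$$
The zeros in that region are $\theta=0$ and $\theta=\pm\pi/3$, where the right side has derivatives $-2$ and $3$. For every strict pair with $h\in C^2$ and $\alpha\in C^1$, the eigenvalues are thus

- $-\alpha'(0)$ and $-2$ at $(3,0)$;
- $-\alpha'(0)$ and $3$ at $(5/2,\pm\sqrt3/2)$.

By Proposition 6.2, the point $(3,0)$ is asymptotically stable for every strict pair, even when $\alpha'(0)=0$.

**Example 7.2 (Lyapunov Stability Can Depend on $\alpha$):** The word "asymptotic" cannot be removed from Proposition 6.2. Consider the safety filter with $\tilde f(x)=(x_2,-1)$, $g=(0,1)^\top$, $G=1$ and $h(x)=x_2$. The origin is an undesirable equilibrium, and near it
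$$\dot x_1=x_2,\qquad \dot x_2=-\alpha(x_2).$$
For $\alpha(s)=s$, the sum $x_1+x_2$ is conserved and $x_2$ decays, so the origin is stable. For $\alpha(s)=s^3$ and small $x_2(0)>0$, we have $x_2(t)=(x_2(0)^{-2}+2t)^{-1/2}$. This is not integrable, so $x_1\to\infty$ and the origin is unstable.

## 8 Conclusions

For strongly convex, strictly feasible programs with one CBF constraint, the independence results of [4] follow from two identities: the closed loops agree on $\partial\mathcal S$, and $\dot h=-\alpha(h)$ near each undesirable equilibrium. When the closed loops and the functions $\alpha$ are differentiable, these identities put the Jacobians in block-triangular form with a common tangential block. Without differentiability, they still show that asymptotic stability of an undesirable equilibrium is independent of the pair. We make no claim about the stability of desirable equilibria on $\partial\mathcal S$, where (5) need not hold nearby. Regions of attraction are also outside the scope of the argument, and they are known to depend on the pair [4, 11].
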